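\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Cram\'er--Wold theorem for countable Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the weights of a countable Gaussian mixture must decay for the mixture to be identifiable. Let $r_N$ be the total weight outside the $N$ heaviest components. With no restriction on means or covariances, the condition $r_N=O(\exp(-CN/\log\log N))$ ensures identifiability when $C$ is large, and does not when $C$ is small. With bounded means and a regular function $\omega$, the condition $r_N=O(e^{-\omega(N)})$ ensures identifiability if and only if $\int_1^\infty\omega(x)x^{-3/2}\,dx=\infty$.

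From this we obtain a Cram\'er--Wold theorem: in the identifiable cases, a fixed sequence of one-dimensional projections determines all the components and their weights.
\end{abstract}

\keywords{Projection, identifiability, countable mixture, Gaussian distribution, heat equation}

\maketitle

\section{Introduction}

Fraiman, Moreno and Ransford \cite{FMR} proved that mixtures of $m$ Gaussian measures on $\RR^d$ are determined by their projections onto finitely many prescribed lines. Their argument rests on the linear independence of the Gaussian measures on a line, which goes back to Teicher \cite{Te63}. They give a new proof of this independence from Borel's theorem on vanishing sums of exponentials.

Borel's theorem concerns finite sums, and it fails for infinite ones \cite{Wo21,BSZ60}. On the other hand, many mixtures used in statistics have infinitely many components, with rapidly decreasing weights. This suggests the following question. \emph{How fast must the weights decay for linear independence, and with it the Cram\'er--Wold theorem, to survive?} We find two thresholds. If the means are bounded, then the critical decay is slightly slower than $\exp(-\sqrt N)$, and is given by an integral test. If they are unrestricted, then it is $\exp(-N/\log\log N)$, up to a constant in the exponent.

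It has long been known that general location-scale mixtures of Gaussians are not identifiable \cite{Te60}. Recent work on infinite mixtures includes that of Le, Bariletto, Rinaldo and Ho \cite{LBRH26}, on obstructions coming from differential equations, and that of Nguyen and Nguyen \cite{NN26}, who give both examples of cancellation and sufficient conditions for identifiability in the Gaussian case. We claim no novelty for the bare fact that identifiability can fail. What we believe to be new is the determination of the critical decay.

The closest result in spirit is Sibilev's theorem \cite{Si96} on Wolff--Denjoy series $\sum A_k/(z-z_k)$ with bounded poles. For a decreasing sequence $\epsilon_k$, it says that the sum near infinity determines every such series with $A_k=O(\epsilon_k)$ if and only if $\sum k^{-2}\log\epsilon_k=-\infty$. In that setting, poles can be removed by multiplying by a polynomial. Here we count sign changes instead, using the bound that Kalai, Moitra and Valiant \cite{KMV10,MV10} applied to finite mixtures.

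The article is arranged as follows.

Section~\ref{S:lindep} contains the statements of the two thresholds, Theorems~\ref{T:free} and~\ref{T:bounded}. It also associates a solution of the heat equation with point sources to every linear relation among Gaussians.

In Section~\ref{S:prop} we prove our main tool, Proposition~\ref{P:prop}. It says that such a solution cannot become much smaller while crossing a region that contains few sources.

In Section~\ref{S:Gaussian} we deduce the positive halves of both theorems, together with the Cram\'er--Wold theorem, Theorem~\ref{T:CW}.

The two examples in Section~\ref{S:examples} supply the negative halves, and Section~\ref{S:conclusion} contains some closing remarks.

\section{Linear independence and countable mixtures}\label{S:lindep}

\subsection{Introduction}

For $\theta=(\mu,\Sigma)$, with $\mu\in\RR^d$ and $\Sigma$ positive definite, let $P_\theta$ be the Gaussian measure with mean $\mu$ and covariance $\Sigma$. By a \emph{mixing measure} we mean a probability measure $G$ carried by a finite or countable set of such parameters. Its mixture is
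\[
P_G:=\sum_\theta G\{\theta\}P_\theta .
\]
We write $r_N(G)$ for the mass that remains when the $N$ heaviest atoms of $G$ are removed. A class of mixing measures is \emph{identifiable} if the map $G\mapsto P_G$ is injective on it.

\subsection{The two thresholds}

In both theorems $d\ge1$ is arbitrary. The constants implied by $O(\cdot)$ may depend on $G$, and so may the bound on the means.

\begin{theorem}\label{T:free}
There are absolute constants $0<c<C$ with the following properties.
\begin{enumerate}[\normalfont(i)]
\item The class of all $G$ with $r_N(G)=O(\exp(-CN/\log\log N))$ is identifiable.
\item The class of all $G$ with $r_N(G)=O(\exp(-cN/\log\log N))$ is not identifiable, even if the eigenvalues of all covariance matrices are required to lie in $[1,3]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:bounded}
Let $\omega:[1,\infty)\to(0,\infty)$ be non-decreasing, with $\omega(x)/\sqrt x$ non-increasing. The class of all $G$ with bounded means and with $r_N(G)=O(e^{-\omega(N)})$ is identifiable if and only if
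\begin{equation}\label{E:div}
\int_1^\infty\frac{\omega(x)}{x^{3/2}}\,dx=\infty .
\end{equation}
\end{theorem}

\begin{remarks}
(i) By Theorem~\ref{T:free}, geometric decay of the weights, at any rate, is always sufficient. No separation or moment condition is needed.

(ii) If $\omega(x)=\sqrt x/(\log x)^\beta$ for large $x$, where $\beta\ge0$, then \eqref{E:div} holds exactly when $\beta\le1$.

(iii) We shall use \eqref{E:div} in a discrete form. The function $\omega$ is necessarily continuous. Suppose that it is unbounded, and fix $b>0$. For large $j$, choose a real number $n_j$ with $\omega(n_j)=b2^j$, and set $L_j:=\omega(n_j)/\sqrt{n_j}$. Then
\begin{equation}\label{E:dyadic}
n_{j+1}\ge4n_j,\qquad L_{j+1}\le L_j,\qquad
L_j\le\int_{n_j}^{n_{j+1}}\frac{\omega(x)}{x^{3/2}}\,dx\le4L_j .
\end{equation}
Thus \eqref{E:div} is equivalent to $\sum L_j=\infty$.
\end{remarks}

\subsection{Null series}

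From here until Section~\ref{S:CW}, we take $d=1$. Let $\gamma_s$ be the centred Gaussian density of variance $s$. A \emph{null series} is an identity in $L^1(\RR)$ of the form
\begin{equation}\label{E:null}
\sum_{k\ge1}c_k\gamma_{s_k}(\cdot-a_k)=0,\qquad 0<\sum_k|c_k|\le1,
\end{equation}
where the $c_k$ are real and the points $(a_k,s_k)\in\RR\times(0,\infty)$ are distinct. We set $r_N:=\sum_{k>N}|c_k|$.

Suppose that $P_G=P_{G'}$ but $G\ne G'$. List the atoms of $G$ and $G'$ alternately, each in order of decreasing weight, omitting repetitions. For any $B\ge2$, the masses of $(G-G')/B$ are then the coefficients of a null series with
\begin{equation}\label{E:tails}
r_{2N}\le\bigl(r_N(G)+r_N(G')\bigr)/B .
\end{equation}
Conversely, the positive and negative parts of a null series have equal mass. After normalization, they give two different mixing measures with the same mixture and with tails $O(r_N)$.

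Given a null series, define
\[
u_t:=\sum_{k:\,s_k>t}c_k\gamma_{s_k-t}(\cdot-a_k)\in L^1(\RR)\qquad(t\in\RR).
\]
As $t$ \emph{decreases}, $u_t$ follows the heat flow, and receives a point mass $c_k\delta_{a_k}$ when $t$ passes $s_k$. By \eqref{E:null}, we have $u_0=0$. We say that $u_t$ is \emph{$\lambda$-large} on a bounded interval $I$ if $|u_t|\ge e^{-\lambda}$ on a subset of $I$ of measure at least $|I|/2$.

\begin{lemma}\label{L:start}
For every null series, the following hold.
\begin{enumerate}[\normalfont(i)]
\item There exist $t_*>0$, $T_*\in(0,1]$, $\Lambda>0$ and an interval $I_*$ such that $u_t$ is $\Lambda$-large on $I_*$ for all $t\in[t_*,t_*+T_*]$.
\item If $|a_k|\le A$ for all $k$, then every $u_t$ vanishes a.e.\ outside $[-A,A]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As $t\uparrow s$, the function $u_t$ tends weakly to $u_s+\sum_{s_k=s}c_k\delta_{a_k}$. If every $u_t$ were zero, then every $c_k$ would be zero. Hence $u_{t_*}\ne0$ for some $t_*>0$. By the Lebesgue density theorem, there are $\Lambda>0$ and an interval $I_*$ on three quarters of which $|u_{t_*}|\ge2e^{-\Lambda}$. By dominated convergence, $t\mapsto u_t$ is right-continuous in $L^1$, and the result follows.

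(ii) For real $\xi$, equation \eqref{E:null} gives
\[
\widehat{u_t}(\xi)=\sum_{s_k>t}c_ke^{ia_k\xi-(s_k-t)\xi^2/2}
=-\sum_{s_k\le t}c_ke^{ia_k\xi+(t-s_k)\xi^2/2}.
\]
The second series defines an entire function, bounded by $e^{A|\operatorname{Im}\xi|}$ where $\operatorname{Re}\xi^2\le0$. The first is holomorphic, with the same bound, in the two sectors where $\operatorname{Re}\xi^2>0$. By the identity principle the two series agree in these sectors, so the bound holds in the whole plane. Now apply the Paley--Wiener--Schwartz theorem.
\end{proof}

\section{Propagation via sign changes}\label{S:prop}

\subsection{Introduction}

This section is devoted to the following estimate.

\begin{proposition}\label{P:prop}
There are absolute constants $\kappa\in(0,1)$, $K\ge2$ and $\lambda_*$ with the following property. Consider a null series, and let
\[
\lambda\ge\lambda_*,\qquad \ell\ge1/\lambda,\qquad \tau:=\frac{\ell^2}{\kappa\lambda},\qquad \tau\le t-t'\le16\tau,\qquad r_N\le e^{-3\lambda}.
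\]
Let $I,J$ be intervals of length at least $\ell$, contained in a common interval of length $10\ell$. Call an index $k\le N$ \emph{active} if either
\begin{itemize}
\item $t<s_k\le t+K\tau$, or
\item $t'<s_k\le t$ and $\dist(a_k,I)^2\le6\lambda(s_k-t')$.
\end{itemize}
If at most $\kappa\lambda$ indices are active, and if $u_t$ is $\lambda$-large on $J$, then $u_{t'}$ is $2\lambda$-large on $I$.
\end{proposition}

Nothing is assumed about the spacing of the active sources. The idea of the proof is that, if $u_{t'}$ were too small, then a slight perturbation of $u_t$ would produce more sign changes at time $t'$ than these sources can account for.

\subsection{Two lemmas}

A function or signed measure on $\RR$ has \emph{at most $n$ sign changes} if $\RR$ can be partitioned into at most $n+1$ intervals, single points being allowed, on each of which it is non-negative or non-positive. The first lemma is the argument of \cite{KMV10}.

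\begin{lemma}\label{L:signs}
Let $f$ be a measurable function of polynomial growth with at most $n$ sign changes, and let $\sigma>0$. If $0<\sigma_1,\dots,\sigma_q\le\sigma$ and $b_i,x_i\in\RR$, then
$f*\gamma_\sigma+\sum_{i=1}^qb_i\gamma_{\sigma_i}(\cdot-x_i)$ has at most $n+2q$ sign changes.
\end{lemma}

\begin{proof}
This function is obtained from $f$ by convolving with Gaussians and adding $q$ point masses, in a suitable order. Adding a point mass creates at most two sign changes. Convolution with a Gaussian does not increase their number \cite[Chapter~5]{Ka68}.
\end{proof}

\begin{lemma}\label{L:interp}
There is an absolute constant $A_0\ge1$ with the following property. Let $m\ge1$ be an integer, let $m/32\le\ell^2/\sigma\le m$, and let $E,F\subset[-5\ell,5\ell]$ have measure at least $\ell/4$. Then there exist points $y_0<\dots<y_{4m}$ in $E$ and a real function $\rho$, vanishing off $F$, such that
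\[
|\rho|\le e^{A_0m}\quad\text{and}\quad(\rho*\gamma_\sigma)(y_i)=(-1)^i\quad(0\le i\le4m).
\]
\end{lemma}

\begin{proof}
By scaling, we may take $\ell=1$. Put $h:=1/(20m)$. By averaging, some translate of $h\ZZ$ contains at least $|E|/h\ge5m$ points of $E$. Choose $4m+1$ of them, say $y_i=y_0+p_ih$, where the integers $p_i$ increase and satisfy $0\le p_i\le200m$. By the Hahn--Banach theorem in $L^1(F)$, it is enough to prove that, for all real $\beta_i$,
\begin{equation}\label{E:dual}
\sum_i|\beta_i|\le e^{A_0m}\int_F\Bigl|\sum_i\beta_i\gamma_\sigma(x-y_i)\Bigr|\,dx .
\end{equation}
The sum inside the integral is equal to $\gamma_\sigma(x-y_0)\,q(\zeta(x))$, where
\[
\zeta(x):=e^{h(x-y_0)/\sigma},\qquad q(\zeta):=\sum_i\beta_ie^{-(p_ih)^2/(2\sigma)}\zeta^{p_i}.
\]
The factors $\gamma_\sigma(x-y_0)$ and $e^{-(p_ih)^2/(2\sigma)}$ are at least $e^{-O(m)}$, with absolute constants. Since $1/640\le h/\sigma\le1/20$, the map $\zeta$ sends $[-5,5]$ into $[0,2]$, and its derivative is bounded below by a positive absolute constant.

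On at least half of $F$, the function $|q\circ\zeta|$ is at most twice its mean over $F$. The image $Y$ of this subset under $\zeta$ has measure bounded below by a positive absolute constant. The Remez inequality \cite[Section~5.1]{BE95} gives
\[
\sup_{[0,2]}|q|\le(8/|Y|)^{200m}\sup_Y|q|.
\]
Finally, by Bernstein's bound for the growth of a polynomial off an interval and Cauchy's estimates, the moduli of the coefficients of $q$ add up to at most $e^{O(m)}\sup_{[0,2]}|q|$. These estimates combine to give \eqref{E:dual}.
\end{proof}

\subsection{Proof of Proposition~\ref{P:prop}}

Set $\kappa:=1/(4A_0)$, and choose $K$ so that $9e/\sqrt K\le e^{-4/\kappa}$. The constant $\lambda_*$ is taken large enough for the inequalities below. After a translation, we may suppose that $I,J\subset[-5\ell,5\ell]$. Put $\sigma:=t-t'$ and $m:=\lceil\kappa\lambda\rceil\le2\kappa\lambda$. Then $\ell\le\sqrt{\tau m}$ and $m/32\le\ell^2/\sigma\le m$.

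We first deal with the inactive indices. Those with $s_k>t+K\tau$, including those with $k>N$, contribute a smooth function $f$ to $u_t$, and contribute $f*\gamma_\sigma$ to $u_{t'}$. Fourier inversion gives $\|\gamma_s^{(m)}\|_\infty\le s^{-(m+1)/2}m^{m/2}$. Hence the Taylor polynomial $p$ of $f$ at $0$ of degree $m-1$ satisfies
\[
|f(x)-p(x)|\le\tau^{-1/2}\Bigl(\frac{e|x|}{\sqrt{K\tau m}}\Bigr)^m\qquad(x\in\RR).
\]
If $Z$ is a standard normal variable and $|y|\le5\ell$, then
\[
\|y+\sqrt\sigma Z\|_{L^m}\le5\ell+\sqrt{\sigma m}\le9\sqrt{\tau m}.
\]
As $\tau\ge\lambda^{-3}$, it follows that both $|f-p|$ and $|(f-p)*\gamma_\sigma|$ are at most $\lambda^{3/2}e^{-4\lambda}\le e^{-3\lambda}$ on $[-5\ell,5\ell]$.

The other indices $k>N$ contribute at most $e^{-3\lambda}$ in $L^1$-norm to each of $u_t$ and $u_{t'}$. The other inactive indices $k\le N$ contribute nothing to $u_t$. Their contribution to $u_{t'}$ has $L^1(I)$-norm at most $\Pr(Z>\sqrt{6\lambda})\le e^{-3\lambda}$.

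Now define
\begin{align*}
w&:=p+\sum_{k\text{ active},\ s_k>t}c_k\gamma_{s_k-t}(\cdot-a_k),\\
w'&:=w*\gamma_\sigma+\sum_{k\text{ active},\ s_k\le t}c_k\gamma_{s_k-t'}(\cdot-a_k).
\end{align*}
By the preceding estimates and Markov's inequality, $|u_t-w|$ on $J$ and $|u_{t'}-w'|$ on $I$ are at most $9\lambda e^{-3\lambda}$, each outside a set of measure $1/(4\lambda)\le\ell/4$.

Suppose that $u_{t'}$ is not $2\lambda$-large on $I$. Then there are sets $F\subset J$ and $E\subset I$, of measure at least $\ell/4$, such that
\[
|w|\ge\tfrac12e^{-\lambda}\ \text{ on }F,\qquad |w'|\le2e^{-2\lambda}\ \text{ on }E.
\]
Take $y_i$ and $\rho$ from Lemma~\ref{L:interp}, and set $\rho_1:=3e^{-2\lambda}\rho$. Since $A_0m\le\lambda/2$, we have $|\rho_1|<\frac12e^{-\lambda}$. Therefore $w-\rho_1$ has the same sign as $w$ everywhere.

For each $s>0$, the polynomial $p$ is the convolution of $\gamma_s$ with another polynomial of degree less than $m$. So we may apply Lemma~\ref{L:signs}, first to obtain $w$, and then with $w-\rho_1$ as the initial function. As at most $m$ indices are active, we find that $w'-\rho_1*\gamma_\sigma$ has at most $3m$ sign changes. But this continuous function alternates strictly in sign at the $4m+1$ points $y_i$. This contradiction proves the proposition.\qed

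\section{Identifiability of Gaussian mixtures}\label{S:Gaussian}

\subsection{Introduction}

We now prove the positive halves of Theorems~\ref{T:free} and~\ref{T:bounded}, first for $d=1$. In each case we suppose that identifiability fails, so that we have a null series satisfying \eqref{E:tails}. Starting from Lemma~\ref{L:start}(i), we use Proposition~\ref{P:prop} repeatedly to reach a place where $u$ is known to vanish.

\subsection{Bounded means}

\begin{proof}[Proof that \eqref{E:div} implies identifiability, for $d=1$]
Taking $B$ large in \eqref{E:tails}, we may suppose that $r_{2N}\le e^{-\omega(N)}$ for all $N\ge1$. The $a_k$ are bounded, and \eqref{E:div} forces $\omega$ to be unbounded. Put $\lambda_j:=2^j$, and define $n_j,L_j$ as in \eqref{E:dyadic} with $b=3$. For a small $\eta>0$, set
\[
N_j:=2\lceil n_j\rceil,\qquad \ell_j:=\eta L_j,\qquad \tau_j:=\ell_j^2/(\kappa\lambda_j).
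\]
Then $r_{N_j}\le e^{-3\lambda_j}$ and $\tau_{j+1}\le\tau_j/2$, and also $N_j\tau_j\le36\eta^2\lambda_j/\kappa$.

Say that $j$ is \emph{clear at $s$} if there are at most $\kappa\lambda_j$ indices $k\le N_j$ with $s<s_k\le s+(K+2)\tau_j$. The number of such indices has integral $(K+2)N_j\tau_j$ with respect to $s$. Hence the set of $s$ at which $j$ is not clear has measure at most $36(K+2)\eta^2/\kappa^2$. Fix $\eta$ so that this is at most $T_*/4$, and so that $\ell_j\le|I_*|$ for all $j$. Then fix $j_0$ with $\lambda_{j_0}\ge\max(\lambda_*,\Lambda)$ and $\tau_{j_0}\le T_*/4$.

We have $\sum\ell_j=\infty$, and this remains true if we keep only those $j\ge j_0$ for which $\ell_j\ge1/\lambda_j$. Each of them is clear on at least half of $[t_*,t_*+T_*/2]$. Let $X>0$ be given. By averaging over this interval, we find a point $s$ in it and retained indices $j(1)<\dots<j(q)$, all clear at $s$, such that $\sum_i\ell_{j(i)}\ge X$. Set
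\[
t_i:=s+\sum_{i'=i}^q\tau_{j(i')}\qquad(1\le i\le q+1).
\]
For $i\le q$ we have $t_i\le s+2\tau_{j(i)}$. In particular $t_1\in[t_*,t_*+T_*]$.

Start with $I_1:=I_*$. Suppose inductively that $|I_i|\ge\ell_{j(i)}$ and that $u_{t_i}$ is $\lambda_{j(i)}$-large on $I_i$. Cut $I_i$ into equal pieces whose length lies in $[\ell_{j(i)},2\ell_{j(i)})$. Then $u_{t_i}$ is $\lambda_{j(i)}$-large on one of the pieces, say $J$. Let $I_{i+1}:=J+\ell_{j(i)}$, and apply Proposition~\ref{P:prop} with $\lambda_{j(i)},\ell_{j(i)},N_{j(i)}$, with $t=t_i$ and $t'=t_{i+1}$, and with $I=I_{i+1}$. Since $j(i)$ is clear at $s$, at most $\kappa\lambda_{j(i)}$ indices are active. Thus $u_{t_{i+1}}$ is $2\lambda_{j(i)}$-large on $I_{i+1}$, and the induction continues.

In the end, $u_s$ is non-zero on a set of positive measure to the right of $\inf I_*+X$. For large $X$, this contradicts Lemma~\ref{L:start}(ii).
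\end{proof}

\subsection{Unrestricted means}

This time there is no region at the side where $u$ vanishes, and we have to reach $t=0$.

\begin{proof}[Proof of Theorem~\ref{T:free}(i) for $d=1$]
We may suppose that $r_{2N}\le\exp(-CN/\log\log N)$ for all large $N$. The constant $C$ is chosen below.

Call $t$ \emph{$R$-good} if there is an interval $I\subset[-R,R]$, with $|I|\ge|I_*|$, on which $u_t$ is $R|I|$-large. This property persists when $R$ increases. For large $R$, every $t\in[t_*,t_*+T_*]$ is $R$-good.

\smallskip
\emph{Claim. For all sufficiently large $R$ and all real $z$, if every point of $[z,z+T_*]$ is $R$-good, then every point of $[z-(\log R)^{-1/2},z]$ is $(R\log R)$-good.}
\smallskip

Assume this for the moment. Let $R_0$ be large and let $R_{j+1}:=R_j\log R_j$. The numbers $y_j:=\log R_j$ satisfy $y_{j+1}\le y_j+\sqrt{y_j}$, so $\sqrt{y_j}\le\sqrt{y_0}+j/2$ and $\sum y_j^{-1/2}=\infty$. Repeated use of the claim therefore shows that $t=0$ is $R_j$-good for some $j$. This is impossible, because $u_0=0$.

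To prove the claim, put $\delta:=(\log R)^{-1/2}$, fix $t'\in[z-\delta,z]$, and set
\[
\lambda:=R^2\log R,\qquad N:=2\bigl\lceil4C^{-1}\lambda\log\log\lambda\bigr\rceil .
\]
For large $R$, we have $r_N\le e^{-3\lambda}$. None of the largeness requirements on $R$ will depend on $z$ or $t'$.

\emph{Step 1: choice of a scale.}
Let $T$ range over the integer powers of $4$ in $[\delta,T_*/4]$. For large $R$, there are at least $\frac13\log\log R$ of these. For each of them put $L:=\sqrt{\kappa\lambda T}$, so that $2R\le L\le\sqrt\lambda$ when $R$ is large. With $K_1:=K+24/\kappa$, define
\[
\cR_T:=\{(a,s):T/K_1\le s-t'\le K_1T\}\cup\{(a,s):L/2\le a\le3L\}.
\]
No point belongs to more than $K_2$ of these sets, where $K_2$ is an absolute constant. Consequently, for large $R$, one of them contains at most
\[
3K_2N/\log\log R\le28K_2\lambda/C
\]
of the points $(a_k,s_k)$ with $k\le N$. We take $C:=200KK_2/\kappa$, so that this number is at most $n:=\kappa\lambda/(7K)$. Fix such a value of $T$, together with the corresponding $L$.

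\emph{Step 2: choice of a starting time.}
Let $\nu$ be the sum of the unit masses at $s_k$, taken over those $k\le N$ with $(a_k,s_k)\in\cR_T$. By the Hardy--Littlewood maximal inequality, the set of $t$ such that $\nu[t-\sigma,t+\sigma]>7n\sigma/T$ for some $\sigma>0$ has measure at most $6T/7$. So there exists $t_0\in[t'+3T,t'+4T]$ with
\begin{equation}\label{E:max}
\nu[t_0-\sigma,t_0+\sigma]\le7n\sigma/T\qquad(\sigma>0).
\end{equation}
Since $t_0\in[z,z+T_*]$, it is $R$-good. Let $J_0\subset[-R,R]$ be an interval as in the definition.

\emph{Step 3: widening the interval.}
Let $J_i$ be the interval concentric with $J_0$ of length $\ell_i:=2^i|J_0|$, and let $q\ge0$ be such that $L/2<\ell_q\le L$. Set
\[
\lambda_i:=\frac{\lambda\ell_i}{L},\qquad
\tau_i:=\frac{\ell_i^2}{\kappa\lambda_i}=\frac{T\ell_i}{L},\qquad t_{i+1}:=t_i-\tau_i .
\]
As $\lambda/L\ge R$, the function $u_{t_0}$ is $\lambda_0$-large on $J_0$. For the same reason $\lambda_i\ge R|I_*|$, so $\lambda_i\ge\lambda_*$ and $\ell_i\ge1/\lambda_i$ when $R$ is large. Note also that $t_0-t_{i+1}\le2\tau_i$ and $t_0-t_q\le T$.

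For $i<q$, we apply Proposition~\ref{P:prop} with $\lambda_i,\ell_i,N$, passing from $J_i$ at time $t_i$ to $J_{i+1}$ at time $t_{i+1}$. An active index satisfies
\[
2T\le s_k-t'\le(K+4)T\quad\text{and}\quad|s_k-t_0|\le K\tau_i .
\]
The first condition puts $(a_k,s_k)$ in $\cR_T$. By the second condition and \eqref{E:max}, there are at most $7nK\tau_i/T=\kappa\lambda_i$ active indices. By induction, $u_{t_q}$ is $\lambda_q$-large on $J_q$. It is therefore $\lambda$-large there. Moreover $J_q\subset[-L,L]$.

\emph{Step 4: descent to $t'$.}
Apply Proposition~\ref{P:prop} with $\lambda$ and $N$, with $\ell=L/2$ and $t=t_q$, and with $J=J_q$ and $I=[L,2L]$. Here $\tau=T/4$ and $2T\le t_q-t'\le4T$, as required.

Every active index satisfies $s_k-t'\le K_1T$. If it also satisfies $s_k-t'<T/K_1$, then $s_k\le t_q$, and so
\[
\dist(a_k,I)^2\le6\lambda T/K_1\le L^2/4 .
\]
In all cases, therefore, $(a_k,s_k)\in\cR_T$. So at most $n\le\kappa\lambda$ indices are active, and $u_{t'}$ is $2\lambda$-large on $[L,2L]$.

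Finally, $2\lambda/L\le R\log R$, and for large $R$ we have $L\ge|I_*|$ and $2L\le2\sqrt\lambda\le R\log R$. Thus $t'$ is $(R\log R)$-good, and the claim is proved.
\end{proof}

\subsection{A Cram\'er--Wold theorem for countable mixtures}\label{S:CW}

Let $d\ge2$ and $D:=(d^2+d)/2$. Following \cite{FMR}, call a set $S\subset\RR^d$ with at least $D$ elements a \emph{strong sm-uniqueness set} if no non-zero quadratic form vanishes at $D$ distinct points of $S$. By \cite[Theorem~4.3]{FMR}, an infinite sequence of independent random vectors with densities is almost surely such a set.

\begin{theorem}\label{T:CW}
Let $G,G'$ be mixing measures for Gaussians on $\RR^d$. Suppose that both belong to the class in Theorem~\ref{T:free}(i), or that both belong to the class in Theorem~\ref{T:bounded} for some $\omega$ satisfying \eqref{E:div}. Let $S$ be a strong sm-uniqueness set, and suppose that $P_G$ and $P_{G'}$ have the same projection onto the line $\langle x\rangle$ for each $x\in S$. Then
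\[
\sup_\theta|G\{\theta\}-G'\{\theta\}|\le\frac{D-1}{|S|}.
\]
In particular, if $S$ is infinite, then $G=G'$.
\end{theorem}

\begin{proof}
For $x\in S$, let $\pi_x(\mu,\Sigma):=(x^T\mu,x^T\Sigma x)$. The images of $G$ and $G'$ under $\pi_x$ are one-dimensional mixing measures with the same mixture. Taking images does not increase $r_N$, and it preserves boundedness of the means. By the one-dimensional results, the two images are equal.

We finish with a counting argument of the type used by R\'enyi \cite{Re52} and Heppes \cite{He56}. If $\theta=(\mu,\Sigma)$ and $\theta'=(\mu',\Sigma')$ are distinct, then at least one of the quadratic forms $x^T(\Sigma-\Sigma')x$ and $(x^T(\mu-\mu'))^2$ is non-zero. So $\pi_x\theta=\pi_x\theta'$ for at most $D-1$ points $x\in S$. For every $x\in S$, we have
\[
G\{\theta\}-G'\{\theta\}\le G'\{\theta'\ne\theta:\pi_x\theta'=\pi_x\theta\}.
\]
Summing over any $n$ points of $S$, we obtain $n(G\{\theta\}-G'\{\theta\})\le D-1$. The same holds with $G$ and $G'$ interchanged.
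\end{proof}

Taking $S$ infinite, we obtain the positive halves of Theorems~\ref{T:free} and~\ref{T:bounded} in every dimension.

\section{Two examples}\label{S:examples}

\subsection{Introduction}

It remains to construct null series with small tails. We need only do so for $d=1$, since taking products with a standard Gaussian measure on $\RR^{d-1}$ then gives examples in $\RR^d$. The use of duality to produce such series is in the spirit of Brown, Shields and Zeller \cite{BSZ60}.

Let $V$ be the space of functions $v(a,s)=(\varphi*\gamma_s)(a)$, where $\varphi$ is real, bounded and continuous. These functions are bounded, and satisfy $v_s=\frac12v_{aa}$. For $\lambda\ge1$, a \emph{$\lambda$-cell} is a rectangle
\[
Q=[x-\ell,x+\ell]\times[s',s''],\qquad 0\le s''-s'\le\tau:=\ell^2/\lambda,\qquad s'>\tau .
\]
Its \emph{enlargement} is $Q^*:=[x-2\ell,x+2\ell]\times[s'-\tau,s'']$.

\begin{lemma}\label{L:cell}
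For each $\lambda$-cell $Q$, there is a space of continuous functions on $Q$, of dimension at most $\lambda$, that approximates every $v\in V$ uniformly on $Q$ to within $12e^{-\lambda/4}\sup_{Q^*}|v|$.
\end{lemma}

\begin{proof}
Suppose that $|v|\le1$ on $Q^*$. Let $v_0$ solve the heat equation in $Q^*$, with the same values as $v$ on the bottom and with zero values on the sides. On $Q$, the difference $|v-v_0|$ is at most the probability that Brownian motion moves a distance $\ell$ within time $2\tau$. This is at most $2e^{-\lambda/4}$.

In the sine expansion of $v_0$, the $n$-th term is a multiple of a fixed function. On $Q$, it is bounded by
\[
2\exp\bigl(-n^2\pi^2\tau/(32\ell^2)\bigr)\le2e^{-n^2/(4\lambda)}.
\]
The terms with $n>\lambda$ therefore add up to at most $10e^{-\lambda/4}$.
\end{proof}

\begin{lemma}\label{L:scheme}
Let $\lambda_j:=2^j$, and let $\Gamma_j$, for $j\ge j_0\ge4$, be compact subsets of $\RR\times(0,\infty)$. Suppose that:
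\begin{enumerate}[\normalfont(i)]
\item some point $\theta_0\notin\bigcup_j\Gamma_j$ satisfies $|v(\theta_0)|\le\sup_{\Gamma_{j_0}}|v|$ for all $v\in V$;
\item each $\Gamma_j$ is covered by $M_j$ $\lambda_j$-cells $Q$ such that $\sup_{Q^*}|v|\le\sup_{\Gamma_{j+1}}|v|$ for all $v\in V$.
\end{enumerate}
Then there is a null series, with parameters in $\{\theta_0\}\cup\bigcup_j\Gamma_j$, such that
\[
r_N=O(e^{-\lambda_j/4})\quad\text{whenever}\quad N\ge3\sum_{i=j_0}^jM_i\lambda_i .
\]
\end{lemma}

\begin{proof}
By (i) and the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_{j_0}$ on $\Gamma_{j_0}$, of norm at most $1$, such that $v(\theta_0)=\int v\,d\nu_{j_0}$ for all $v\in V$.

Suppose that a signed measure $\nu_j$ on $\Gamma_j$ has been constructed. Partition $\Gamma_j$ into Borel sets, each contained in one of the cells. Lemma~\ref{L:cell} gives a space $W$ of bounded Borel functions on $\Gamma_j$, with $\dim W\le M_j\lambda_j$, that approximates each $v\in V$ to within $12e^{-\lambda_j/4}\sup_{\Gamma_{j+1}}|v|$.

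The mean of a bounded random vector lies in the convex hull of its range. Apply this to a basis of $W$ multiplied by the sign of $\nu_j$. By Carath\'eodory's theorem, we obtain a signed measure $\alpha_j$ on $\Gamma_j$, with at most $M_j\lambda_j+1$ atoms and with $\|\alpha_j\|\le\|\nu_j\|$, that agrees with $\nu_j$ on $W$. Consequently
\[
\Bigl|\int v\,d(\nu_j-\alpha_j)\Bigr|\le24e^{-\lambda_j/4}\|\nu_j\|\sup_{\Gamma_{j+1}}|v|\qquad(v\in V).
\]
So there is a signed measure $\nu_{j+1}$ on $\Gamma_{j+1}$ that agrees with $\nu_j-\alpha_j$ on $V$, and that satisfies
\[
\|\nu_{j+1}\|\le24e^{-\lambda_j/4}\|\nu_j\|\le\|\nu_j\|/2 .
\]

It follows that $v(\theta_0)=\sum_j\int v\,d\alpha_j$ for all $v\in V$. In other words, $P_{\theta_0}=\sum_j\int P_\theta\,d\alpha_j(\theta)$. No $\alpha_j$ charges $\theta_0$, so this relation is non-trivial. List $\theta_0$ first and then the atoms of the $\alpha_j$ in order, merge any repetitions, and normalize. Since $\sum_{i>j}\|\alpha_i\|\le48e^{-\lambda_j/4}$, the tails are as stated.
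\end{proof}

\subsection{The examples}

In both examples, $\Gamma_j$ is the parabolic boundary of a compact region $\Omega_j$ whose top lies on the line $s=3$, and $\theta_0=(0,3)$. By the maximum principle, $\sup_{\Omega_j}|v|=\sup_{\Gamma_j}|v|$ for $v\in V$. So condition~(i) of Lemma~\ref{L:scheme} will be clear, and for (ii) it suffices to check that $Q^*\subset\Omega_{j+1}$.

The first example uses rectangles, and completes the proof of Theorem~\ref{T:bounded}.

\begin{example}
Let $\omega$ be as in Theorem~\ref{T:bounded}, and suppose that \eqref{E:div} fails. Then there is a null series with parameters in $[-2,2]\times[1,3]$ and with $r_N=O(e^{-\omega(N)})$.
\end{example}

\begin{proof}
Replacing $\omega(x)$ by $\max(\omega(x),x^{1/4})$, we may suppose that $\omega$ is unbounded. Define $n_j,L_j$ as in \eqref{E:dyadic} with $b=1/8$, so that $\sum L_j<\infty$. Put $\ell_j:=HL_j$ and $\tau_j:=\ell_j^2/\lambda_j$, where $H$ is an absolute constant to be chosen. Take $j_0\ge4$ so large that $\sum_{j\ge j_0}\ell_j\le1/2$. Let $\Omega_j:=[-A_j,A_j]\times[b_j,3]$, where
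\[
A_{j_0}:=1,\qquad b_{j_0}:=2,\qquad A_{j+1}:=A_j+2\ell_j,\qquad b_{j+1}:=b_j-\tau_j .
\]
All these rectangles lie in $[-2,2]\times[1,3]$.

We cover the sides and the bottom of $\Omega_j$ by $\lambda_j$-cells with $\ell=\ell_j$, with $x\in[-A_j,A_j]$ and with $[s',s'']\subset[b_j,3]$. Their enlargements lie in $\Omega_{j+1}$. The number of cells needed is
\[
M_j=O(1/\tau_j+1/\ell_j)=O(\lambda_j/\ell_j^2),
\]
with absolute constants. Thus $M_j\lambda_j=O(n_j/H^2)$. As $n_{j+1}\ge4n_j$, we can choose $H$ so that $3\sum_{i\le j}M_i\lambda_i\le n_j$ for all $j$.

If $n_j\le N<n_{j+1}$, then $\omega(N)\le\omega(n_{j+1})=\lambda_j/4$. The result now follows from Lemma~\ref{L:scheme}.
\end{proof}

The second example uses parabolas, and completes the proof of Theorem~\ref{T:free}.

\begin{example}
There exist $c>0$ and a null series with variances in $[1,3]$ such that $r_N=O(\exp(-cN/\log\log N))$.
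\end{example}

\begin{proof}
For $j\ge j_0:=4$, let $b_j:=1+1/j$ and
\[
\Omega_j:=\{(a,s):b_j+a^2/\lambda_j\le s\le3\}.
\]
Thus $\Gamma_j$ is an arc of a parabola. Along this arc, the height
\[
h:=s-b_{j+1}=\frac1{j(j+1)}+\frac{a^2}{\lambda_j}
\]
lies between $1/(j(j+1))$ and $2$. We can therefore cut $\Gamma_j$ into $O(\log j)$ arcs, on each of which $a$ has constant sign and $h$ varies by a factor of at most $65/64$.

Consider one of these arcs. Let $(x,s')$ be its lowest point, let $h_0$ be the value of $h$ there, and let $s''$ be the largest value of $s$ on the arc. Put $\ell:=\frac18\sqrt{\lambda_jh_0}$, so that $\tau=h_0/64$. Along the arc, $s$ varies by at most $\tau$, and $a$ varies by at most $\sqrt{\lambda_j\tau}=\ell$. So the arc lies in the $\lambda_j$-cell $Q:=[x-\ell,x+\ell]\times[s',s'']$.

If $(a,s)\in Q^*$, then $s\le3$ and $|a|\le|x|+2\ell\le\frac54\sqrt{\lambda_jh_0}$. Hence
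\[
\frac{a^2}{\lambda_{j+1}}\le\frac{25}{32}h_0\le\frac{63}{64}h_0\le s-b_{j+1}.
\]
Thus $Q^*\subset\Omega_{j+1}$, and Lemma~\ref{L:scheme} applies with $M_j=O(\log j)$.

We conclude that, for some absolute constant $C_0$, we have $r_N=O(e^{-2^j/4})$ whenever $N\ge C_02^j\log j$. For large $N$, the largest such $j$ satisfies $\log j\sim\log\log N$, so $2^j$ is comparable to $N/\log\log N$.
\end{proof}

\section{Concluding remarks}\label{S:conclusion}

Theorem~\ref{T:free} applies to Dirichlet process mixtures. In the stick-breaking representation \cite{Se94} with concentration parameter $\alpha$, the mass left after $N$ breaks is a product of $N$ independent $\mathrm{Beta}(\alpha,1)$ variables. By the law of large numbers, $r_N(G)\le e^{-N/\alpha+o(N)}$ almost surely. So the single identifiable class in Theorem~\ref{T:free}(i) has probability one under every Dirichlet process prior on means and covariances, whatever its concentration parameter and base measure. On this class, Theorem~\ref{T:CW} shows that a fixed sequence of projections determines $G$.

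Our proofs do not give the critical value of the constant in Theorem~\ref{T:free}. They also rely on the heat equation, and so they leave open the corresponding question for the $t$-mixtures considered in \cite{FMR}.

\end{document}
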